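# An Elementary Proof that the Kernel between (Excursion) Sets is Characteristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based sensitivity analysis of a set-valued model requires an output kernel that is *characteristic*, meaning that its mean embedding distinguishes the laws of random sets. Fellmann, Blanchet-Scalliet, Helbert, Spagnol and Sinoquet (2023) established this property for $k_{set}(\gamma,\gamma')=\exp(-\lambda(\gamma\Delta\gamma')/(2\sigma^2))$. They deduced it from a theorem on Gaussian kernels in infinite-dimensional Hilbert spaces.

We give a direct proof of the same result, including its version for signed measures. We cut the domain into pixels and solve one $2\times2$ linear system per pixel. The resulting interpolation weights are nonnegative and sum to at most one. A single inequality then shows that the kernel interpolants of any Lipschitz function converge to it. The argument uses no Hilbert space embedding, no uniqueness theorem for Fourier or Laplace transforms, and no Stone–Weierstrass theorem. It also recovers the law of a random set explicitly from its embedding.

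## 1 Introduction

The output of a numerical model is sometimes a region, such as the set of feasible designs in an optimization problem. To decide whether an uncertain input affects this region, one can test their independence with the Hilbert–Schmidt Independence Criterion (HSIC). The standard guarantee that such a test detects every dependence requires characteristic kernels. For this purpose, Fellmann et al. (2023) use a kernel $k_{set}$ built on the volume of the symmetric difference. Their main theoretical result, Proposition 3.3, is that $k_{set}$ is characteristic.

Their proof views $k_{set}$ as the Gaussian kernel of $L^2$ restricted to indicator functions. They check that the space of sets is Polish and then apply Proposition 5.2 of Ziegel et al. (2024). The substance of the proof therefore lies in the theory of Gaussian kernels on Hilbert spaces, where three approaches are available:

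- *Algebras of functions.* Christmann and Steinwart (2010) prove universality on compact subsets. Guella (2020) treats the whole space through a Stone–Weierstrass theorem for integrable functions.
- *Fourier transforms.* Wynne and Duncan (2022) combine Gaussian measures on a Hilbert space with a limit argument.
- *Laplace transforms.* Ziegel et al. (2024) reduce the problem to the uniqueness theorem for multivariate moment generating functions. This is the simplest earlier proof that we know.

We work instead with the sets themselves. On unions of pixels, the Gram matrix of $k_{set}$ is a Kronecker product of $2\times2$ matrices, so kernel interpolation can be carried out by hand. Its weights turn out to form a sub-probability, which the interpolation equations force to concentrate.

The ingredients have precedents. For one pixel, our weights are those of the exponential kernel $e^{-|s-t|}$ between two nodes. Song et al. (2013, Proposition 5.2) compute these weights and show that their absolute values sum to at most one. Kronecker factorization on grids is common in kriging; see for example Chen et al. (2022, Section 3.3). Deducing the convergence of positive operators from their action on a few test functions is the idea of Bernstein (1912) and Korovkin (1953). Our contribution is to apply these ideas to the space of sets, with the kernel itself as the test function. This gives an error bound whose constant does not depend on the number of pixels. We are not aware of an earlier proof along these lines.

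Section 2 recalls the definitions in a generic metric space. Section 3 introduces the interpolation weights and states the results. Section 4 compares the argument with the Hilbert space proof. The proofs of the results of Section 3 are collected in the appendix.

## 2 Characteristic kernels in a generic metric space $\mathcal Z$

### *2.1 Mean embedding*

Let $\mathcal M(\mathcal Z)$ denote the finite signed Borel measures on a metric space $\mathcal Z$. Let $k$ be a bounded measurable kernel on $\mathcal Z$, where a kernel is a symmetric function with positive semidefinite Gram matrices.

**Definition 2.1.** The *mean embedding* of $\nu\in\mathcal M(\mathcal Z)$ is the function
$$\mu_k(\nu):z\longmapsto\int_{\mathcal Z}k(z,z')\,d\nu(z').$$
The kernel is *characteristic* if $\mu_k$ is injective on probability measures.

The function $\mu_k(\nu)$ belongs to the reproducing kernel Hilbert space (RKHS) of $k$, where its squared norm is $\iint k\,d\nu\,d\nu$. Injectivity on all of $\mathcal M(\mathcal Z)$ is therefore also called *integral strict positive definiteness* (Ziegel et al., 2024, Section 2.1). This is the property that we prove.

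### *2.2 Lipschitz test functions*

We use the following basic fact (see Billingsley, 1999, Theorem 1.2 and its proof):
$$\int f\,d\nu=0\ \text{ for every bounded Lipschitz } f\quad\Longrightarrow\quad\nu=0. \tag{1}$$
Indeed, for a nonempty closed set $F$, the functions $\max(0,1-N\operatorname{dist}(\cdot,F))$ decrease to $\mathbf 1_F$ as $N\to\infty$. The positive and negative parts of $\nu$ thus agree on closed sets, and hence on all Borel sets.

## 3 The characteristic property for sets

### *3.1 Random sets and pixel sets*

We keep the setting of Fellmann et al. (2023). Let $\mathcal X\subset\mathbb R^d$ be compact and let $\lambda$ be the Lebesgue measure. We write $\mathscr L^*(\mathcal X)$ for the Lebesgue-measurable subsets of $\mathcal X$ modulo null sets, with the metric
$$\delta(\gamma,\gamma')=\lambda(\gamma\Delta\gamma').$$
The law of a random set is a Borel probability measure on this space. We assume $\lambda(\mathcal X)>0$, since otherwise the space is a single point and there is nothing to prove.

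Fix an integer $n\ge0$ and intersect $\mathcal X$ with the half-open dyadic cubes of side $2^{-n}$. The intersections of positive measure are the *pixels* $C_1,\dots,C_m$ of level $n$. They partition $\mathcal X$ up to a null set. The *pixel sets* of level $n$ are the unions
$$C_I=\bigcup_{j\in I}C_j,\qquad I\subset\{1,\dots,m\}.$$
The dependence on $n$ is left implicit, and $I,J$ always range over the subsets of $\{1,\dots,m\}$. The following approximation property is standard.

**Lemma 3.1.** *For every $\gamma\in\mathscr L^*(\mathcal X)$, the distance $d_n(\gamma)=\min_I\delta(C_I,\gamma)$ from $\gamma$ to the pixel sets of level $n$ tends to $0$ as $n\to\infty$.*

### *3.2 Interpolation with the kernel between sets*

Fix $\sigma>0$, put $c=1/(2\sigma^2)$, and write
$$k(\gamma,\gamma')=k_{set}(\gamma,\gamma')=e^{-c\,\delta(\gamma,\gamma')}.$$
To each pixel we attach
$$a_j(\gamma)=e^{-c\lambda(C_j\setminus\gamma)},\qquad b_j(\gamma)=e^{-c\lambda(C_j\cap\gamma)},\qquad r_j=a_j(\gamma)\,b_j(\gamma)=e^{-c\lambda(C_j)}<1.$$
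The point is that $r_j$ does not depend on $\gamma$. Measuring a symmetric difference pixel by pixel gives
$$k(C_I,\cdot)=\prod_{j\in I}a_j\prod_{j\notin I}b_j,\qquad\quad k(C_I,C_J)=\prod_{j\in I\Delta J}r_j. \tag{2}$$

A first consequence is a short proof of the following known statement (Balança and Herbin, 2012; Fellmann et al., 2023, Propositions 3.1 and 3.2). It places $k_{set}$ in the framework of Section 2. Positive definiteness is not used in the proof of injectivity.

**Proposition 3.2.** *The function $k_{set}$ is a bounded, continuous and measurable kernel.*

The next lemma is the core of the argument.

**Lemma 3.3.** *At each level $n$ there are functions $w_J$ on $\mathscr L^*(\mathcal X)$, each a linear combination of the functions $k(C_I,\cdot)$, such that*
$$w_J\ge0,\qquad\sum_Jw_J\le1,\qquad\sum_Jk(C_I,C_J)\,w_J=k(C_I,\cdot)\quad\text{for every }I. \tag{3}$$

To see how (3) is used, take $C_I$ close to $\gamma$, so that $k(C_I,\gamma)$ is close to $1$. Since $k\le1$, the weights $w_J(\gamma)$ must have total mass close to $1$, carried mostly by pixel sets close to $C_I$. They therefore approximate the point mass at $\gamma$. Inequality (6) in the appendix makes this precise and yields the main result.

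**Theorem 3.4.** *For every compact $\mathcal X\subset\mathbb R^d$ and every $\sigma>0$, the kernel $k_{set}$ is characteristic on $\mathscr L^*(\mathcal X)$. More precisely, a finite signed Borel measure whose mean embedding vanishes at the pixel sets of all levels is zero. In particular, $k_{set}$ is integrally strictly positive definite.*

### *3.3 Reconstruction of a law from its embedding*

Because the weights are explicit, the same proof inverts the embedding. We measure the error on test functions normalized by
$$|f|\le1\qquad\text{and}\qquad|f(\gamma)-f(\gamma')|\le1-k(\gamma,\gamma')\quad\text{for all }\gamma,\gamma'. \tag{4}$$
Every bounded Lipschitz function satisfies (4) after multiplication by a small positive constant. Indeed, $1-e^{-t}\ge te^{-t}$ and $\delta\le\lambda(\mathcal X)$ give $1-k\ge c\,e^{-c\lambda(\mathcal X)}\delta$.

**Corollary 3.5.** *Let $\mathbb P$ be the law of a random set. At level $n$, define*
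$$\pi_J=\frac1{\prod_j(1-r_j^2)}\sum_I(-1)^{|I\Delta J|}\,k(C_I,C_J)\,\mu_k(\mathbb P)(C_I).$$
*Then $\pi_J\ge0$ and $\sum_J\pi_J\le1$. For every $f$ satisfying (4),*
$$\Big|\sum_J\pi_Jf(C_J)-\int f\,d\mathbb P\Big|\le\frac1{\sigma^2}\int d_n\,d\mathbb P\xrightarrow[n\to\infty]{}0.$$

The formula involves $2^m$ pixel sets, so it is not intended as a numerical method.

## 4 Comparison with the Hilbert space proof

Part of the original proof can be removed at no cost. The map $\gamma\mapsto\mathbf 1_\gamma$ is an isometry from $(\mathscr L^*(\mathcal X),\sqrt\delta)$ into $L^2(\mathcal X)$, so measures can be transported without checking that the space is Polish. We compare our argument with what then remains of the route through Ziegel et al. (2024, Section 3):

1. The embedding is known to vanish only at indicator functions, and these contain no line segment. Positive definiteness of the Gaussian kernel on all of $L^2$, together with the RKHS norm identity, extends the vanishing to $L^2$.
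2. A Gaussian reweighting of the measure turns the embedding into a Laplace transform.
3. The uniqueness theorem for moment generating functions identifies the finite-dimensional projections. That theorem is usually proved by analytic continuation and Fourier uniqueness.
4. The projections converge to the identity, and dominated convergence against test functions concludes.

Step 4 has a counterpart here, namely Lemma 3.1 followed by (1). Steps 1 to 3, with the theorems behind them, are replaced by the $2\times2$ system (5) and the triangle inequality (6). In particular, no finite-dimensional case of the result is taken as known. The only outside facts used to prove injectivity are outer regularity of $\lambda$, dominated convergence, and (1).

This economy is specific to sets, since it rests on the product $a_jb_j$ being constant. We do not reprove the theorem of Ziegel et al. for general Hilbert spaces.

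## 5 Conclusion

The kernel $k_{set}$ is characteristic because interpolation on pixel sets has nonnegative weights of total mass at most one. This observation gives the result of Fellmann et al. (2023) for every compact domain, every bandwidth and all finite signed measures. It also shows how the values of the embedding at countably many pixel sets determine the law of a random set, with an error controlled by the mean pixelization error.

## References

Balança, P. and Herbin, E. (2012). A set-indexed Ornstein–Uhlenbeck process. *Electronic Communications in Probability* 17.

Bernstein, S. (1912). Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications de la Société mathématique de Kharkow* 13, 1–2.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Chen, H., Ding, L. and Tuo, R. (2022). Kernel packet: an exact and scalable algorithm for Gaussian process regression with Matérn correlations. arXiv:2203.03116.

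Christmann, A. and Steinwart, I. (2010). Universal kernels on non-standard input spaces. *Advances in Neural Information Processing Systems* 23.

Fellmann, N., Blanchet-Scalliet, C., Helbert, C., Spagnol, A. and Sinoquet, D. (2023). Kernel-based sensitivity analysis for (excursion) sets. arXiv:2305.09268.

Guella, J. C. (2020). On Gaussian kernels on Hilbert spaces and kernels on hyperbolic spaces. arXiv:2007.14697.

Korovkin, P. P. (1953). On convergence of linear positive operators in the space of continuous functions (in Russian). *Doklady Akademii Nauk SSSR* 90, 961–964.

Song, G., Zhang, H. and Hickernell, F. J. (2013). Reproducing kernel Banach spaces with the $\ell^1$ norm. *Applied and Computational Harmonic Analysis* 34. arXiv:1101.4388.

Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data. *Journal of Machine Learning Research* 23. arXiv:2008.11095.

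Ziegel, J., Ginsbourger, D. and Dümbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli* 30. arXiv:2206.07588.

Section and statement numbers refer to the arXiv versions where these are listed.

## 6 Appendix: Proofs

### *6.1 Proof of Lemma 3.1*

Given $\varepsilon>0$, choose an open set $O\supset\gamma$ of $\mathbb R^d$ with $\lambda(O\setminus\gamma)<\varepsilon$. Let $O_n$ be the union of the dyadic cubes of side $2^{-n}$ contained in $O$. Then $O_n$ increases to $O$, and $O_n\cap\mathcal X$ is a pixel set of level $n$ up to a null set. Hence $\limsup_nd_n(\gamma)\le\delta(O\cap\mathcal X,\gamma)<\varepsilon$. $\square$

### *6.2 Proof of Proposition 3.2*

The function $e^{-c\delta}$ is symmetric, continuous and bounded by $1$. The space is separable by Lemma 3.1, so continuity implies joint measurability. By (2), the Gram matrix of the pixel sets of level $n$ is the Kronecker product of the positive definite matrices $\begin{pmatrix}1&r_j\\r_j&1\end{pmatrix}$. Every finite family of pixel sets of level $n$ thus has a positive semidefinite Gram matrix. By Lemma 3.1, every Gram matrix of $k$ is a limit of such matrices. $\square$

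### *6.3 Proof of Lemma 3.3*

For each pixel, the system
$$p_j+r_jq_j=a_j,\qquad r_jp_j+q_j=b_j \tag{5}$$
has the solution
$$p_j=\frac{a_j-r_jb_j}{1-r_j^2},\qquad q_j=\frac{b_j-r_ja_j}{1-r_j^2}.$$
Both functions are nonnegative, because $a_j$ and $b_j$ take values in $[r_j,1]$. Adding the equations in (5) and using $(1-a_j)(1-b_j)\ge0$ gives
$$p_j+q_j=\frac{a_j+b_j}{1+a_jb_j}\le1.$$
Define
$$w_J=\prod_{j\in J}p_j\prod_{j\notin J}q_j\ \ge0.$$
The $j$-th factor is a linear combination of $a_j$ and $b_j$ with constant coefficients. Expanding the product and using (2) shows that $w_J$ is a linear combination of the $k(C_I,\cdot)$. Finally, distributivity gives $\sum_Jw_J=\prod_j(p_j+q_j)\le1$ and, by (2) and (5),
$$\sum_Jk(C_I,C_J)\,w_J=\prod_{j\in I}(p_j+r_jq_j)\prod_{j\notin I}(r_jp_j+q_j)=k(C_I,\cdot).\qquad\square$$

### *6.4 Proof of Theorem 3.4*

Suppose that $\mu_k(\nu)$ vanishes at all pixel sets. By (1) and rescaling, it suffices to show that $\int f\,d\nu=0$ for every $f$ satisfying (4). With the weights of level $n$, put
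$$f_n=\sum_Jf(C_J)\,w_J.$$
By Lemma 3.3, $|f_n|\le1$ and $f_n$ is a linear combination of the $k(C_I,\cdot)$, so that $\int f_n\,d\nu=0$. For every $\gamma$ and every $I$, (3) and (4) give
$$|f_n(\gamma)-f(C_I)|\le\sum_Jw_J(\gamma)\big(1-k(C_I,C_J)\big)+\Big(1-\sum_Jw_J(\gamma)\Big)=1-k(C_I,\gamma). \tag{6}$$
Choose $C_I$ nearest to $\gamma$. Using (4) once more, and then Lemma 3.1,
$$|f_n(\gamma)-f(\gamma)|\le2\big(1-k(C_I,\gamma)\big)\le\frac{d_n(\gamma)}{\sigma^2}\xrightarrow[n\to\infty]{}0. \tag{7}$$
Dominated convergence yields $\int f\,d\nu=0$, and hence $\nu=0$. Applying this to the difference of two probability measures with the same embedding shows that $k_{set}$ is characteristic. $\square$

### *6.5 Proof of Corollary 3.5*

Written out, the expansion of $w_J$ in Section 6.3 is
$$w_J=\frac1{\prod_j(1-r_j^2)}\sum_I\Big(\prod_{j\in I\Delta J}(-r_j)\Big)\,k(C_I,\cdot).$$
By (2), it follows that $\pi_J=\int w_J\,d\mathbb P$. Then (3) gives $\pi_J\ge0$ and $\sum_J\pi_J\le1$. Moreover $\sum_J\pi_Jf(C_J)=\int f_n\,d\mathbb P$, so the error bound follows by integrating (7), which holds for every $f$ satisfying (4). The bound tends to $0$ by Lemma 3.1 and dominated convergence, since $d_n$ is continuous and at most $\lambda(\mathcal X)$. $\square$
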